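\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Bo}{\mathcal{B}^{\to}}
\newcommand{\ev}{\mathbf{e}}
\begin{document}

\title{The Detection Radius and the Encounter Metric of Biobotic Networks: Bias Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this study, we determine how a positive detection radius distorts the encounter metric, a shortest-path distance used for mapping with unlocalized mobile agents. The agents move on straight lines at unit speed and have density $\lambda$ in units of the radius. In the plane, the worst-case relative bias over long distances is $(32+o(1))\lambda^2/\ln^2(1/\lambda)$ as $\lambda\to0$. The error is therefore not a bounded multiple of the radius. Almost all of it comes from paths that reverse the direction of time. If these are discarded, the bias falls to $\lambda^{(1/2+o(1))\log_2(1/\lambda)}$, which is positive but smaller than every power of $\lambda$. In three dimensions, discarding them removes the bias exactly at all sufficiently low densities. The proofs use branching processes, a multiscale relay construction, and iterated fractional moments.
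\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{nsects} fitted with wireless backpacks, known as \textit{biobots}, can enter spaces in which cameras, odometry and satellite positioning are of little use. They can still report whom they met and when. Dirafzoon, Bozkurt and Lobaton \cite{DBL} build maps from such reports. They join two encounters whenever these share an agent, weight the edge by the elapsed time, and call the shortest-path distance the \textit{encounter metric}. Earlier forms of this idea appear in \cite{Walker,DL}.

The convergence analysis in \cite{DBL} neglects the detection radius $r_d$, with a remark that restoring it would add an error proportional to $r_d$. A single change of agent does move a path by at most $r_d$ free of charge. A long path, however, may change agents many times, and a shortest-path algorithm will look for the favorable changes. Each of them has to be paid for by a detour. We ask whether the free steps outweigh the detours in a sparse network, and by how much.

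Related work concerns messages spreading among mobile nodes, for instance random walkers \cite{KS} or Brownian particles \cite{PSSS}. The closest result we know is due to Jacquet, Mans and Rodolakis \cite{JMR}. For unit-speed billiard motion at density $\lambda$, they bound the speed of a message by $1+O(\lambda^2)$ using a first-moment method. They give no matching lower bound. Moreover, a message travels only forward in time, whereas a path in the encounter graph may follow an agent in either direction, so their bound does not apply to the encounter metric.

In this paper, we answer the question for straight-line motion in an unbounded region without obstacles or landmarks. This idealizes the obstacle-free patch discussed in \cite[Sec.~V]{DBL}. Let $\B$ be the worst-case relative bias over long distances, let $\Bo$ be its value when only time-ordered paths are admitted, and put $L=\ln(1/\lambda)$. In the plane we prove
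\begin{align*}
\B&=(32+o(1))\,\lambda^2/L^2,\\
\Bo&=\exp\Big(-\frac{L^2}{2\ln2}+O(L\ln L)\Big).
\end{align*}
In three dimensions we prove that $\B\le e^{-c_0L/\lambda}$ and $\Bo=0$ for small $\lambda$. The results on $\Bo$ also hold under the transmission rule of \cite{JMR}. Our first upper bound refines the method of \cite{JMR}. We also borrow the use of embedded Galton--Watson processes from branching random walks \cite{Biggins}, and the combination of fractional moments with coarse graining from polymer models \cite{Toninelli,Lacoin}.

Section~\ref{sec:bg} collects the tools, Section~\ref{sec:prob} defines the model, and Section~\ref{sec:meth} outlines the approach. The encounter metric is analyzed in Section~\ref{sec:geo} and its time-ordered version in Section~\ref{sec:time}. Section~\ref{sec:concl} concludes.

\section{Mathematical Background}\label{sec:bg}

\subsection{Poisson Processes}
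For a Poisson process $\Pi$ with intensity $\mu$ and a measurable $F\ge0$, the \textit{Mecke formula} \cite[Thm.~4.4]{LP} states that
\[
\Ex\sum_{\mathbf a}F(\mathbf a,\Pi)=\int\Ex F(\mathbf a,\Pi\cup\mathbf a)\,\mu^k(d\mathbf a),
\]
where the sum runs over $k$-tuples of distinct points of $\Pi$.

We will reveal $\Pi$ on a succession of sets, each determined by earlier observations and independent auxiliary randomness. A set may also be grown continuously until it contains a point. At every stage, the process on the unrevealed part is conditionally Poisson with intensity $\mu$. We call a point \textit{revealed} if it lies in one of these sets, whether or not it belongs to $\Pi$.

\subsection{Two Elementary Bounds}
A Galton--Watson process with mean $m>1$ and finite variance satisfies $\Ex Z_n^2\le Cm^{2n}$. On a space $L^2(\nu)$, the operator with kernel $f(u)+f(u')$ has norm at most $2\|f\|\|1\|$.

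\section{Problem Formulation}\label{sec:prob}

\subsection{Motion Model}
We choose units in which the speed and the detection radius equal $1$. An agent $a=(p,\theta)$ has position
\[
X_a(t)=(x_a(t),y_a(t))=p+t\ev_\theta,\qquad t\in\R,
\]
where $\ev_\theta$ is the unit vector with heading $\theta$. The agents form a Poisson process $\Pi$ with intensity $\mu=\lambda\,dp\,U(d\theta)$, where $U$ is the uniform probability measure. We add a tagged agent $o$ with $X_o(t)=(t,0)$. Space is two-dimensional unless stated otherwise, so in physical units $\lambda$ is $r_d^2$ times the number of agents per unit area. Throughout, $\lambda$ is small and
\[
L=\ln(1/\lambda),\qquad\alpha=\lambda/L.
\]

\subsection{Sensing and Processing}
Two agents \textit{meet} if they come within distance $1$. As in \cite{DBL}, the resulting event $E$ is stamped with the center of the contact interval, which is the time of closest approach. Its position $p_E$ is the midpoint of the two agents at that time.

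Fix $a$ with heading $\theta$. If $b$ has heading $\theta'$ and meets $a$ at time $t$, then $X_b(t)-X_a(t)=w\mathbf n$, where $|w|\le1$ and $\mathbf n$ is a unit normal to $\ev_\theta-\ev_{\theta'}$. A change of variables gives
\begin{equation}\label{eq:flux}
\mu(db)=\tfrac{\lambda}{2\pi}|\ev_\theta-\ev_{\theta'}|\,dt\,d\theta'\,dw.
\end{equation}

A \textit{chain} is a sequence of agents $a_0=o,a_1,\dots,a_k$ in which $a_{i-1}$ meets $a_i$, at time $t_i$ say. Put $t_0=0$. We picture a traveler who \textit{rides} $a_{i-1}$ from $t_{i-1}$ to $t_i$ and then \textit{hops} to $a_i$. The \textit{length} of the chain is $\sum_i|t_i-t_{i-1}|$, and the chain is \textit{time-ordered} if $t_0\le\dots\le t_k$. If an agent occurs twice, the traveler can stay on it without increasing the length or spoiling the order. For upper bounds it thus suffices to consider chains of distinct agents, possibly followed by a last ride.

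\subsection{Objective}
Let $d(E)$ be the infimum of the lengths of chains ending at $E$. Up to a bounded difference, this is the encounter distance of \cite{DBL} between $E$ and any fixed event of $o$. Our goal is to evaluate the \textit{bias}
\[
\B=\limsup_{|p_E|\to\infty}\frac{|p_E|}{d(E)}-1,
\]
and its analogue $\Bo$ for time-ordered chains. The events of $o$ show that $0\le\Bo\le\B$. If the metric underestimated distances by at most a bounded multiple of the radius, then $\B$ would vanish.

To prove $\B\le\varepsilon$, it suffices to show for each fixed unit vector $\mathbf u$ that $\mathbf u\cdot p_E-(1+\varepsilon)d(E)$ is almost surely bounded above. One then uses finer and finer finite sets of directions. The same applies to $\Bo$.

\section{Methodology}\label{sec:meth}

A ride on an agent with heading $\theta$ has a sign $\sigma=\pm$, according to whether it runs forward or backward in time. Its \textit{direction} $\psi\in(-\pi,\pi]$ is given by $\ev_\psi=\sigma\ev_\theta$. The traveler's \textit{advantage} is its abscissa minus the length used so far. A ride of duration $\tau$ lowers the advantage by $\tau(1-\cos\psi)\le\tau\psi^2/2$, and a hop changes it by at most $1$.

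The following picture guides the proofs. Profitable hops join nearly parallel agents, and these are rare. A head-on hop earns almost nothing, but such hops are frequent, and the traveler can keep its course by riding the new agent backward in time. By giving up one unit of advantage over a length $\alpha^{-2}/32$, it can reach about $1/\lambda$ agents. One of these passes a nearly parallel agent lying almost two units ahead, and a third agent relays the traveler across. The net gain is one unit, which gives the constant $32$.

In time order, head-on hops are useless and only relaying remains. Dividing the crossing angle by about $1/(\lambda R^2)$ doubles the gap $R$ that can be bridged. A steady profit requires $\lambda R^2\approx1$, and the product of these factors gives the exponent of $\Bo$.

\section{Geometric Estimation and Analysis}\label{sec:geo}

\subsection{Upper Bound}

\begin{lemma}\label{lem:up}
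For each $\delta>0$ and all small $\lambda$, almost surely $\B\le(32+\delta)\alpha^2$.
\end{lemma}

\begin{IEEEproof}
Put $\varepsilon=(32+\delta)\alpha^2$ and $\beta=L/2$. Give a chain ending at abscissa $x$ the weight $\exp(\beta[x-(1+\varepsilon)\,\mathrm{length}])$. A last ride only lowers this weight. We show that the total weight of all chains of distinct agents has finite mean. The heading of $o$ will play no role, so the argument covers every direction $\mathbf u$.

Apply the Mecke formula and \eqref{eq:flux}. After integration over its riding time, each intermediate agent contributes the measure
\[
\nu(d\psi)=\frac{\lambda\,d\psi}{2\pi\beta(1+\varepsilon-\cos\psi)}
\]
for each sign $\sigma$. Each hop contributes the bounded kernel
\[
H=|\ev_\theta-\ev_{\theta'}|\int_{-1}^1e^{\beta wn_x}\,dw,
\]
where $n_x$ is the first component of $\mathbf n$. By convexity $e^{\beta wn_x}\le1+e^\beta|n_x|$. Also $|\ev_\theta-\ev_{\theta'}||n_x|=|\sin\theta-\sin\theta'|$. Hence
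\[
H\le4\cdot\mathbf 1_{\sigma\ne\sigma'}+4e^\beta(|\psi|+|\psi'|).
\]
Each sign carries mass at most $\lambda/(\beta\sqrt{2\varepsilon})$, so the first term has norm at most $\sqrt{32/(32+\delta)}$ on $L^2(\nu)$. Moreover $\|1\|^2\le1/2$, $\|\psi\|^2=O(\lambda/L)$ and $e^\beta=\lambda^{-1/2}$, so the second term has norm $O(L^{-1/2})$. Thus $\|H\|<1$, and the sum over the number of hops converges.
\end{IEEEproof}

\subsection{Bridging a Gap}
For an agent with heading $|\theta|<\pi/2$, call $s=\sin\theta$ its \textit{slope}. Along such an agent, $z=x-t$ decreases at a rate between $0$ and $s^2$. Two such agents $a,c$ with different slopes \textit{cross} at the unique $(t,y)$ at which their ordinates agree. Their \textit{gap} is $g=x_c(t)-x_a(t)$. For fixed $a$,
\begin{equation}\label{eq:cross}
\mu(dc)=\tfrac{\lambda}{2\pi}|s_a-s_c|\,dt\,d\theta_c\,dg.
\end{equation}

We call $(a,c)$ a \textit{$(\phi,R)$-pair} if $|s_a|,|s_c|\le2\phi$, $|s_a-s_c|\ge\phi/2$ and $|g|\le R$. Given $h$, the \textit{pool} of the pair consists of the agents of slope at least $300\phi$ whose ordinate equals $y$ at some time in $[t-h,t+h]$. A \textit{bridge} is a time-ordered sequence of hops from $a$ to $c$ during $[t-h,t+h]$ whose intermediate agents are members of $\Pi$ in the pool.

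We write $\mathsf P(\phi,R,h,q)$ if every fixed $(\phi,R)$-pair has a bridge with probability at least $q$. Agents within distance $1$ at relative speed at least $\phi/2$ have their closest approach within time $2/\phi$. A direct hop therefore gives $\mathsf P(\phi,1,2/\phi,1)$.

\begin{lemma}[Doubling]\label{lem:double}
Suppose that $\mathsf P(\phi,R,h,3/4)$ holds with $\phi\le1/4$. Let $0<\rho\le R/2$ satisfy $\lambda\rho^2\le1$ and $h\le\rho/(840\phi^2)$, and let $0<\eta\le1/300$. Then, for an absolute constant $c_1>0$,
\[
\mathsf P\Big(\eta\phi,\ 2R-4\rho,\ \frac{3\rho}{70\eta\phi^2},\ 1-e^{-c_1\lambda\rho^2/\eta}\Big).
\]
\end{lemma}

\begin{IEEEproof}
Put $\tau=\rho/(70\phi^2)$ and $V=\tau/\eta$, so that $h\le\tau/12$. Let $(a,c)$ be an $(\eta\phi,2R-4\rho)$-pair that crosses at $(0,0)$ with gap $g$. Let $I$ be whichever of $[V,2V]$ and $[-2V,-V]$ has $c$ above $a$. A \textit{candidate} is an agent $b$ with slope in $[\phi,2\phi]$ that crosses $a$ at a time $t_1\in I$, with a gap $g_1$ such that $|g_1-g/2|\le\rho$.

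At time $t_1$ we have $y_c-y_a\in[\phi\tau/2,8\phi\tau]$. Since $s_b-s_c\in[\phi/2,3\phi]$, the agent $b$ crosses $c$ at a time $t_2$ with $t_2-t_1\in[\tau/6,16\tau]$. Let $g_2$ be the gap of $(b,c)$. Following $z$ along the three agents gives
\[
|g_1+g_2-g|\le4\eta^2\phi^2\cdot5V+4\phi^2\cdot16\tau\le\rho.
\]
Hence $|g_1|,|g_2|\le R$, and both $(a,b)$ and $(b,c)$ are $(\phi,R)$-pairs. Their pools contain no candidates. So, given the candidates, both pairs have bridges with probability at least $1/2$. These join into a time-ordered sequence because $2h\le t_2-t_1$.

An agent in either pool comes within vertical distance $33\phi\tau$ of $a$ at a time within $17\tau$ of $t_1$. It therefore crosses $a$ within $18\tau$ of $t_1$. Choose at least $1/(80\eta)$ disjoint windows of length $40\tau$ in $I$. In each window, try the first candidate for which $t_1$ lies in the central interval of length $\tau$. A trial depends only on agents that cross $a$ in its own window, so the trials are independent. By \eqref{eq:cross}, the candidates for one trial have measure at least
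\[
\frac{\lambda}{2\pi}\cdot\frac\phi2\cdot\tau\cdot\phi\cdot2\rho=\frac{\lambda\rho^2}{140\pi}.
\]
This gives the stated probability.

Finally, all hops occur in $I$. Every intermediate agent has slope at least $\phi\ge300\eta\phi$ and crosses $a$ during $I$, where $|y_a|\le4\phi\tau$. It thus has ordinate $0$ at some time in $[-3V,3V]$, and belongs to the pool of $(a,c)$.
\end{IEEEproof}

\subsection{Exploration by Time Reversal}
For the rest of this section, fix a small $\delta>0$ and let $\lambda\to0$. Constants in $O(\delta)$ are absolute, while other constants may depend on $\delta$. The next lemma selects the riding times and directions that we will use, in rescaled units.

\begin{lemma}\label{lem:pattern}
There are an even $k$, a number $\Lambda\ge4$, and a measurable set $\Gamma$ of sequences $(\tau_1,\xi_1,\dots,\tau_k,\xi_k)$ with all $\tau_i,|\xi_i|\in[1/\Lambda,\Lambda]$, such that
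\[
m:=\big(2(1-\delta)/\pi\big)^k\operatorname{vol}(\Gamma)\ge e^{(1-3\delta)k}
\]
and every sequence in $\Gamma$ has the following properties:
\begin{enumerate}
\item $|\xi_k|\le1$;
\item the sums of $\tau_i$ over odd $i$ and over even $i$ both lie within $\delta k$ of $k/64$;
\item $\tau_1+\sum_{i<k}\xi_i^2\tau_{i+1}\le2(1+\delta)k$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The function $\frac2\pi\exp(-\tau(16+\xi^2/4))$ is a probability density on $\R\times(0,\infty)$. Under it, $\tau$ has mean $1/32$, $\xi^2\tau$ has mean $2$, and $\tau(16+\xi^2/4)$ has mean $1$. Draw the $k-1$ pairs $(\xi_i,\tau_{i+1})$ independently from this density. For large $k$, the law of large numbers gives an event of probability at least $1/2$ on which the properties hold for all $\tau_1\in(0,1]$ and $|\xi_k|\le1$, and the joint density is at most $(2/\pi)^{k-1}e^{-(1-\delta)k}$. The sequences with the three properties therefore have volume at least $(\pi/2)^{k-1}e^{(1-\delta)k}$. Truncation at a large $\Lambda$ retains half of this amount, which suffices for large $k$.
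\end{IEEEproof}

Our traveler will always ride to the right. Agents with $\cos\theta>0$ form \textit{class} $+$ and are ridden forward in time. The others form class $-$ and are ridden backward. Each agent $b$ thus has a direction $\psi_b$.

When the traveler is at time $t$ and abscissa $x$, the \textit{lead} of $b$ is $x_b(t)-x$. A hop changes it by at most $1$. A ride of duration $\tau$ on $a$ changes it by
\begin{equation}\label{eq:lead}
\begin{cases}
\tau(\cos\psi_b-\cos\psi_a)&\text{if the classes agree},\\
-\tau(\cos\psi_b+\cos\psi_a)&\text{otherwise}.
\end{cases}
\end{equation}
Put $W=\delta\alpha^{-2}$ and $T=1/(\lambda\alpha)=\alpha^{-2}/L$.

\begin{lemma}\label{lem:round}
Suppose that the traveler is on a class $+$ agent with $|\psi|\le\alpha$, and that all revealed agents have $|\psi|\le\delta$ and lead less than $W$. There is an exploration, called a round, that reveals only agents with $|\psi|\le\delta$ and initial lead in $[W,\alpha^{-2}]$. With conditional probability $1-o(1)$, uniformly in the past, it finds a continuation of the chain that
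\begin{enumerate}
\item has length at most $(1/32+O(\delta))\alpha^{-2}$;
\item raises the advantage by at least $1-O(\delta)$;
\item ends with a hop to a class $+$ agent with $|\psi|\le\alpha$, after which all revealed agents have lead at most $O(\delta)\alpha^{-2}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Step 4 checks, by a deterministic argument, that the sets used below avoid everything revealed before the round.

\textit{Step 1: a search tree.} A node is an agent together with a boarding time, and the root is the traveler's present state. The search set $N(a)$ of a node $a$ consists of the agents of the opposite class that meet $a$ after a ride with duration in $I$, have direction $\psi'$ in a prescribed range, and satisfy $|w|\le(1-\delta)/\cos\frac{\psi_a-\psi'}2$. We use two kinds of steps:
\[
\begin{array}{lll}
\text{wide:}&I=[W,2W],&\alpha/2\le|\psi'|\le\alpha;\\
\text{short:}&I=[T/\Lambda,\Lambda T],&\alpha/\Lambda\le|\psi'|\le\Lambda\alpha.
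\end{array}
\]
By \eqref{eq:flux}, the marks $(\tau,\xi)=(\text{duration}/T,\psi'/\alpha)$ have constant intensity $2(1-\delta)/\pi$.

The tree consists of two wide steps, then $n$ blocks of $k$ short steps, then two wide steps. At the end of a block, a node reproduces only if the last $k$ marks on its branch form a sequence in $\Gamma$. We take the least $n$ with $L^2m^n\ge\lambda^{-1}L^{-3/2}$, so that $nk\le L/(1-3\delta)$.

Process the nodes generation by generation. The children of $a$ are the points of $\Pi$ in the unrevealed part of $N(a)$, together with an independent Poisson sample of \textit{ghosts} on the part already revealed. Ghosts reproduce like all other nodes, so the marks form an exact branching process. A node is \textit{real} if its branch contains no ghost.

A wide step has mean offspring of order $L$. The blocks form a Galton--Watson process with mean $m$ and finite variance, whose law does not depend on $\lambda$. Let $Z_i$ count the nodes born in generation $i$, and put $z_i=\Ex Z_i$. Then
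\begin{equation}\label{eq:second}
\Ex(Z_0+\dots+Z_i)^2\le Cz_i^2.
\end{equation}
The last generation, whose nodes we call \textit{leaves}, has mean size $z_*\asymp L^{1/2}/\lambda$. The root has a Poisson number of independent subtrees, with mean of order $L$. By Chebyshev's inequality, there are at least $z_*/2$ leaves with probability $1-o(1)$.

\textit{Step 2: ghosts are rare.} The sets $N(a)$ and $N(a')$ can intersect only if $a$ and $a'$ have the same class. Take $b\in N(a)$, fix its $\psi'$ and $w$, and vary its meeting time with $a$. The signed closest distance between $b$ and $a'$ is an affine function of this time. Its derivative is $\mathbf n'\cdot(\ev_{\theta_a}-\ev_{\theta_{a'}})$, where $\mathbf n'$ is a unit normal to $\ev_{\theta_b}-\ev_{\theta_{a'}}$. Both factors are nearly vertical, so the derivative has modulus at least $|\psi_a-\psi_{a'}|/2$. Therefore
\[
\frac{\mu(N(a)\cap N(a'))}{\mu(N(a))}\le\min\Big\{1,\frac4{|I|\,|\psi_a-\psi_{a'}|}\Big\}.
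\]
Let $a$ lie in generation $i$. Given the genealogy up to that generation and all its other marks, $\psi_a$ has density at most $C/\alpha$. The right side thus has conditional mean at most $q_i=C\ln(\alpha|I|)/(\alpha|I|)$. This is $O(\lambda L)$ for a short step and $O(\lambda)$ for a wide step.

By \eqref{eq:second}, generation $i+1$ contains on average at most $Cq_iz_iz_{i+1}$ ghosts. Each has a conditional mean of at most $Cz_*/z_{i+1}$ leaves in its subtree. The mean number of leaves that are not real is therefore at most $Cz_*\sum_iq_iz_i$. The $z_i$ sum to $O(\lambda^{-1}L^{-3/2})$ over generations that take a short step, and to $O(\lambda^{-1}L^{-1/2})$ over those that take a wide step. Hence $\sum_iq_iz_i=O(L^{-1/2})$, and there are at least $z_*/4$ real leaves with probability $1-o(1)$.

\textit{Step 3: a shortcut.} The leaves have class $+$. A \textit{target} of a leaf $a$ is a class $+$ agent $c$ with $|\psi_c|\le\alpha/(2\Lambda)$ that crosses $a$ after a ride with duration in $[W,2W]$, with gap in $[2-5\delta,2-4\delta]$. Their directions exclude the targets from all search sets. By \eqref{eq:cross}, the targets of one leaf have measure of order $\lambda\alpha^2W\asymp\lambda$.

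The crossing occurs within time $\alpha^{-2}$ of the start of the round, so the initial leads of $a$ and $c$ differ by at most $3$. Two leaves with a common target thus have initial leads within $6$. By \eqref{eq:lead}, given all other parameters, the initial lead of a leaf is an affine function, with derivative at least $1$, of the last riding time on its branch. That time is uniform on $[W,2W]$. The mean number of such pairs of leaves is therefore $O(z_*^2/W)=O(1/L)$.

So with probability $1-o(1)$, the real leaves have disjoint target sets whose total measure is at least of order $L^{1/2}$, and some real leaf $a$ has a target $c\in\Pi$. Choose one such pair. It is an $(\alpha/2,2-4\delta)$-pair. Apply Lemma~\ref{lem:double} to direct hops, with $R=1$, $\phi=\delta/2000$, $\rho=\delta$ and $\eta=\alpha/(2\phi)$. As $\lambda\rho^2/\eta\asymp L$, a bridge exists with probability $1-o(1)$. The bridge built there has a single intermediate agent, which has slope in $[\phi,2\phi]$ and meets $a$ within time $O(1/\alpha)$ of the crossing. We reveal only such agents.

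\textit{Step 4: accounting.} The blocks have total length at most $nk(1/32+2\delta)T$, and all other rides have total length at most $11W$. This proves the first claim.

The rides in the blocks lose at most $(1+\delta)nk\alpha^2T\le1+O(\delta)$. The other rides up to the crossing have $|\psi|\le\alpha$ and lose $O(\delta)$. Each of the $O(L)$ head-on hops loses at most $\Lambda\alpha$. The bridge is time-ordered, so along it the advantage changes exactly as $z$ does. Compared with riding $a$ to the crossing, it gains the gap, up to $O(\alpha)$. This proves the second claim.

Every agent $b$ revealed in the round has lead in $[-2,2]$ at some moment of a branch extended by one more ride. Such a branch has length at most $\alpha^{-2}$ and contains $O(L)$ hops. By \eqref{eq:lead}, the lead of any agent with $|\psi|\le\delta$ falls along it by twice the time spent on the opposite class, up to an error of $2\delta^2\alpha^{-2}$. For $b$, this time is at least $W$, because of the initial wide steps. It is at most $nkT/64+O(\delta)\alpha^{-2}$ by Lemma~\ref{lem:pattern}. So the initial lead of $b$ lies in $[W,\alpha^{-2}]$. The successful continuation spends time at least $(1/64-\delta)nkT$ on each class, which proves the third claim.
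\end{IEEEproof}

\subsection{Metric Analysis}
It remains to repeat the rounds in unrevealed territory. Together with Lemma~\ref{lem:up}, this yields our main result.

\begin{theorem}[Bias of the encounter metric]\label{thm:main}
For every $\delta>0$ there is $\lambda_0>0$ such that, for each $0<\lambda<\lambda_0$, almost surely
\[
(32-\delta)\frac{\lambda^2}{\ln^2(1/\lambda)}\le\B\le(32+\delta)\frac{\lambda^2}{\ln^2(1/\lambda)}.
\]
\end{theorem}

\begin{IEEEproof}
We build an infinite chain in cycles. A cycle starts on a class $+$ agent with $|\psi|\le\alpha$, with a bound $M\ge0$ on the leads of all revealed agents. Initially the agent is $o$ and $M=0$.

Ride for time $M+2$. By \eqref{eq:lead}, revealed agents of class $-$ now have lead at most $-2$ and cannot be met on the rest of this ride. Continue until the first meeting with a class $-$ agent with $|\psi|\le\alpha$, and hop to it. Let $\zeta$ be this extra wait and put $S_1=M+2+\zeta$. Revealed agents of class $+$ now have lead at most $M+1+\alpha^2S_1$. Ride for time $2S_1$, which brings their leads to at most $-2$. After a further wait $\zeta'$, hop to the first class $+$ agent with $|\psi|\le\alpha$ that is met.

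By \eqref{eq:flux}, both waits are conditionally exponential with mean at most $T$. The two rides have total length $S=3S_1+\zeta'$, and afterwards all revealed agents have lead at most $3+\alpha^2S$. If $3+\alpha^2S<W$, play a round, and follow its continuation if it succeeds. The next cycle can start with
\[
M'=3+\alpha^2S+\big(O(\delta)+\mathbf 1_{\text{round failed}}\big)\alpha^{-2}.
\]

Sum this recursion over the cycles. The waits and the failure indicators are dominated by i.i.d.\ variables, so the strong law of large numbers applies to them. It follows that the upper long-run averages of $M$ and $S$ are $O(\delta)\alpha^{-2}$. In particular, the cycles without a round have upper frequency $O(\alpha^2)$, and those with a successful round have lower frequency $1-o(1)$.

The two connecting rides and their hops lose at most $\alpha^2S/2+2\alpha$. By Lemma~\ref{lem:round}, a cycle therefore has average length at most $(1/32+O(\delta))\alpha^{-2}$ and average gain at least $1-O(\delta)$. Each cycle ends at an event, so $\B\ge(32-O(\delta))\alpha^2$. As $\delta$ is arbitrary, the theorem follows.
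\end{IEEEproof}

Theorem~\ref{thm:main} shows that, at every small positive density, the radius causes errors proportional to the distance being estimated. It also shows a cost of adding agents at a fixed radius: the sampling becomes denser, but the bias grows almost quadratically with the density.

\section{Time-Ordered Estimation}\label{sec:time}

Events carry time stamps, so an estimator can reject the reversals on which the preceding construction relies. We now determine how much bias survives.

\subsection{Lower Bound}

\begin{lemma}\label{lem:lowtime}
For small $\lambda$, almost surely $\ln\Bo\ge-L^2/(2\ln2)-O(L\ln L)$.
\end{lemma}

\begin{IEEEproof}
Put $R_j=2^j(1-2/L)^j$ and $\rho_j=R_j/L$, and let $J$ be the least index with $\lambda\rho_J^2\ge1$. Since $R_j\asymp2^j$ for $j\le L$, we have $J=L/(2\ln2)+O(\ln L)$. Put $\phi_0=1/(2000L)$ and $\phi_{j+1}=\eta_j\phi_j$, where $\eta_j=\min\{1/300,c_1/2\}\lambda\rho_j^2$. Starting from direct hops, Lemma~\ref{lem:double} gives $\mathsf P(\phi_j,R_j,h_j,3/4)$ with $h_j\le\rho_j/(840\phi_j^2)$ for all $j\le J$. Moreover,
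\begin{align}
\ln\phi_J&=\sum_{j<J}\big(2j\ln2-L+O(\ln L)\big)\notag\\
&=-\frac{L^2}{4\ln2}+O(L\ln L).\label{eq:sum}
\end{align}

Drop the index $J$ and put $\tau=\rho/(70\phi^2)$. After leaving $o$, we alternate between \textit{rising} agents, with slope in $[\phi,2\phi]$, and \textit{falling} agents, with slope in $[-2\phi,-\phi]$. Let $T_i$ be the crossing time at the $i$-th change and $S_i=T_i-T_{i-1}$, with $T_0=S_0=0$. Let $Y(t)$ be the ordinate of the current agent when the changes are made exactly at the times $T_i$.

From time $T_{i-1}+S_{i-1}/2$ on, make trials in consecutive windows of length $3\tau$. A trial looks for the first agent of the required type that crosses the current one in the middle third of the window with gap in $[R/2,R]$, and then looks for a bridge to it. By \eqref{eq:cross}, such agents have measure at least $\lambda\rho R/(280\pi)\ge L/(280\pi)$.

We check that each trial uses unrevealed agents. Two tested crossings lie on the graph of $Y$, whose slope is at most $2\phi$ in modulus, and are at least $\tau\ge12h$ apart in time. An agent in both pools would have slope below $3\phi$, so the pools are disjoint. Next, suppose that we change to a rising agent at time $T_i$. By induction, all revealed rising agents then lie on or above $Y$. At time $T_{i+1}$ they are at most $\phi S_{i+1}$ below $Y$, and from then on they gain on $Y$ at rate at least $2\phi$. They are therefore on or above $Y$ when the next search for a rising agent begins, and cannot cross it during that search. Falling agents are treated symmetrically.

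Each trial thus succeeds with conditional probability at least $1/2$. Hence $S_i\le S_{i-1}/2+3\tau G_i$, where the $G_i$ are dominated by independent geometric variables of mean $2$. It follows that $T_i\le13\tau i$ eventually. Successive bridges do not overlap in time, so the chain is time-ordered. After the $i$-th bridge, $z\ge iR/2-4\phi^2(T_i+h)$. Consequently $\Bo\ge R/(26\tau)-4\phi^2\ge\phi^2$, and \eqref{eq:sum} completes the proof.
\end{IEEEproof}

\subsection{Multiscale Analysis}
A first moment overcounts here, because many bridges may serve the same pair. We correct for this by taking a fractional power at each angular scale.

In this subsection the dimension $D$ is $2$ or $3$. We allow a hop at \textit{any} time at which two agents are within distance $1$, as in \cite{JMR}. This only enlarges the set of time-ordered chains.

Write space-time points as $(t,y,z)$, with $y\in\R^{D-1}$ and $z=x-t$. Let $a(t)$ be the point occupied by $a$, let $v_\theta=da/dt$, and let $|\theta|$ be the angle between the heading and the $x$-axis. The $y$-component of $v_\theta$ has norm at most $|\theta|$, and its $z$-component lies in $[-|\theta|^2/2,-|\theta|^2/5]$. Define
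\[
\|(t,y,z)\|_\phi=\phi^2|t|+\phi|y|+|z|,
\]
and let $\Pi_\phi$ consist of the agents of $\Pi$ with $|\theta|\le\phi$.

For a point $Q=(t_Q,y_Q,z_Q)$, let $o_Q$ be an auxiliary agent through $Q$ parallel to $o$. Let $A_Q$ be the event that a time-ordered chain reaches $o_Q$ by time $t_Q$. For a kernel $K(\theta,\theta',\Delta)\ge0$ with $\Delta\in\R^{D+1}$, put
\[
Z_\phi[K]=\sum\int\prod_{i=0}^kK\big(\theta_i,\theta_{i+1},a_{i+1}(s_{i+1})-a_i(t_i)\big).
\]
The sum is over $k\ge0$ and distinct $a_1,\dots,a_k\in\Pi_\phi$, with $a_0=o$ and $a_{k+1}=o_Q$. The integral is over exit times $t_0,\dots,t_k$ and entry times $s_1,\dots,s_{k+1}$. It is subject to $s_i\le t_i$ for $0\le i\le k+1$, where $s_0=0$ and $t_{k+1}=t_Q$.

Let $K_0$ be the indicator of $\{|t|\le2,\ |y|\le3,\ |z|\le5\}$. For a hop at time $r$, we may let the exit time range over $[r,r+1]$ and the entry time over $[r-1,r]$. Therefore
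\begin{equation}\label{eq:base}
\mathbf 1_{A_Q}\le Z_\pi[K_0].
\end{equation}

\begin{lemma}\label{lem:power}
Let $0<\gamma<1$ and let $h=h(\theta,\theta')>0$ be measurable. Put $K^\sharp=h^{-2}\widetilde K^\gamma$, where
\[
\widetilde K(\theta,\theta',\Delta)=\int_{[0,2h]^2}K(\theta,\theta',\Delta+uv_\theta+u'v_{\theta'})\,du\,du'.
\]
Then $Z_\phi[K]^\gamma\le Z_\phi[K^\sharp]$.
\end{lemma}

\begin{IEEEproof}
For each sequence of agents, partition the plane of $(t_i,s_{i+1})$ into squares of side $h(\theta_i,\theta_{i+1})$. Bound the integral by a sum over the products of squares that meet the region of integration. Then apply $(\sum x_l)^\gamma\le\sum x_l^\gamma$ to the sum over sequences and products.

For a square $I\times I'$, the integral of $K$ over it is at most the value of $\widetilde K$ at any point of $(I+h)\times(I'-h)$. Its $\gamma$-th power is thus at most the integral of $K^\sharp$ over this shifted square. The shifts move exits later and entries earlier by a full side. Hence the shifted products lie inside the region of integration, and they remain disjoint.
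\end{IEEEproof}

Take $\gamma=1/2$ if $D=2$ and $\gamma=3/4$ if $D=3$. For a decreasing sequence $\phi_j$ with $\phi_0=\pi$, to be chosen anew below, define
\begin{gather*}
\beta_j=\gamma^j,\qquad\delta_j=\tfrac1{60}\big(1+\tfrac1{j+1}\big),\\
\omega_j(\Delta)=\exp\big(\beta_j(z+\delta_j\|\Delta\|_{\phi_j})\big),\quad\Delta=(t,y,z).
\end{gather*}
These weights are submultiplicative. We say that \textit{level $j$ has mass $m_j$} if there is a kernel $K_j$ such that
\[
\Pb(A_Q\mid\Pi_{\phi_j})\le Z_{\phi_j}[K_j],\qquad\int K_j\,\omega_j\,d\Delta\le m_j
\]
for all $Q$ and all $|\theta|,|\theta'|\le\phi_j$. By \eqref{eq:base}, level $0$ has mass $m_0$ for any $m_0\ge C_0$, where $C_0$ is absolute.

\begin{lemma}\label{lem:step}
Suppose that level $j$ has mass $m_j$. For a suitable absolute constant $C$, put
\[
A=Cm_j^\gamma\big((j+2)^{2D+2}\beta_j^{1-D}\phi_j^{2-D}\big)^{1-\gamma}.
\]
On the band $\phi_{j+1}<|\theta|\le\phi_j$, put $f=|\theta|^{1-\gamma}$ and $\nu(d\theta)=20\lambda\beta_j^{-1}|\theta|^{-2}U(d\theta)$, and take norms in $L^2(\nu)$. If $A\|f\|\|1\|\le1/4$, then level $j+1$ has mass $m_{j+1}$ whenever
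\[
m_{j+1}\ge A\phi_{j+1}^{1-\gamma}+2A^2\|f\|^2.
\]
\end{lemma}

\begin{IEEEproof}
Put $\Theta=\max\{|\theta|,|\theta'|,\phi_{j+1}\}$ and use Lemma~\ref{lem:power} with $h=1/(\beta_j\phi_j\Theta)$. A probability is at most its $\gamma$-th power, so
\begin{equation}\label{eq:frac}
\Pb(A_Q\mid\Pi_{\phi_j})\le Z_{\phi_j}[K_j^\sharp].
\end{equation}

The norm $N(\Delta)=\phi_j\Theta|t|+\phi_j|y|+|z|$ lies between $\|\Delta\|_{\phi_{j+1}}$ and $\|\Delta\|_{\phi_j}$. Put $\omega=\exp(\beta_j(z+\delta_jN))$ and $\kappa=\beta_j(\delta_j-\delta_{j+1})$. Then $\omega\le\omega_j$ and $\omega_{j+1}\le(\omega e^{-\kappa N})^\gamma$. The shifts in $\widetilde K_j$ have $N$-norm at most $12/\beta_j$, so $\int\widetilde K_j\omega\le Ch^2m_j$. H\"older's inequality gives
\begin{align}
\int K_j^\sharp\omega_{j+1}
&\le Ch^{-2}(h^2m_j)^\gamma\Big(\int e^{-\gamma\kappa N/(1-\gamma)}\Big)^{1-\gamma}\notag\\
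&\le Cm_j^\gamma\big(h^{-2}\kappa^{-D-1}\phi_j^{-D}\Theta^{-1}\big)^{1-\gamma}\notag\\
&\le A\Theta^{1-\gamma}.\label{eq:holder}
\end{align}

Now average \eqref{eq:frac} over the agents in the band, which are independent of $\Pi_{\phi_{j+1}}$. The map $(p,s)\mapsto a(s)$ has unit Jacobian. By the Mecke formula, the average is $Z_{\phi_{j+1}}[K_{j+1}]$, where $K_{j+1}(\theta,\theta',\cdot)$ is the sum over $k\ge0$ of
\[
\int K_j^\sharp(\theta,\theta_1)*G_{\theta_1}*\dots*G_{\theta_k}*K_j^\sharp(\theta_k,\theta')\prod_{i=1}^k\lambda U(d\theta_i).
\]
Here the $\theta_i$ range over the band, the convolutions are in $\Delta$, and factors $K_j^\sharp$ alternate with factors $G$. The measure $G_\theta$ is the image of Lebesgue measure on $[0,\infty)$ under $\tau\mapsto\tau v_\theta$.

In the band, $\|v_\theta\|_{\phi_{j+1}}\le3|\theta|^2$. As $\delta_{j+1}\le1/30$, we get $\int\omega_{j+1}\,dG_\theta\le10/(\beta_{j+1}|\theta|^2)$. Each band agent thus contributes at most $\nu$ to $\int K_{j+1}\omega_{j+1}$. By \eqref{eq:holder}, the term $k=0$ contributes at most $A\phi_{j+1}^{1-\gamma}$. For $k\ge1$, the outer kernels contribute at most $Af(\theta_1)$ and $Af(\theta_k)$, and each inner kernel at most $A(f(\theta_i)+f(\theta_{i+1}))$. The $k$-th term is therefore at most $A^2\|f\|^2(2A\|f\|\|1\|)^{k-1}$. Summing over $k$ proves the lemma.
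\end{IEEEproof}

\begin{lemma}\label{lem:stop}
If level $j$ has mass $m_j$ and
\[
60\lambda m_j\,U(|\theta|\le\phi_j)<\beta_j\phi_j^2,
\]
then $\Bo\le\phi_j^2/60$ almost surely.
\end{lemma}

\begin{IEEEproof}
Put $\varepsilon=\phi_j^2/60$ and $\beta=\beta_j$. The weight $e^{\beta(z-\varepsilon t)}$ is multiplicative and at most $\omega_j$. Under it, every ride contributes at most $1/(\beta\varepsilon)$ and every kernel at most $m_j$. The Mecke formula gives
\begin{multline*}
\int\Pb(A_Q)\,e^{\beta(z_Q-\varepsilon t_Q)}\,dQ\\
\le\frac{m_j}{(\beta\varepsilon)^2}\sum_{k\ge0}\Big(\frac{\lambda m_jU(|\theta|\le\phi_j)}{\beta\varepsilon}\Big)^k<\infty.
\end{multline*}
If a traveler reaches $(t,y,z)$, then $A_Q$ holds whenever $t_Q\in[t,t+1]$ and $(y_Q,z_Q)$ is within distance $1$ of $(y,z)$. Hence $x-(1+\varepsilon)t$ is almost surely bounded above on all reachable points.

It remains to treat other directions. Any $a\in\Pi$ with $|X_a(0)|\le1$ can be boarded from $o$ at time $0$, so the same bound holds for chains in $\Pi$ that start on $a$. This statement involves only $\Pi$, so by rotation invariance it holds in every fixed direction. The bias measured from any such $a$ is thus at most $\varepsilon$. The Mecke formula transfers this conclusion to an added agent, and Euclidean invariance transfers it to $o$.
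\end{IEEEproof}

We can now choose the scales, first in the plane and then in space.

\begin{theorem}[Time-ordered bias]\label{thm:time}
In the plane, there is an absolute constant $C$ such that, for each small $\lambda$, almost surely
\[
\Big|\ln\Bo+\frac{L^2}{2\ln2}\Big|\le CL\ln L.
\]
\end{theorem}

\begin{IEEEproof}
The lower bound is Lemma~\ref{lem:lowtime}. Let $J$ be the largest integer with $L^8\lambda4^J\le1$. For $j\le J$, define $\phi_j$ and $m_j$ by
\[
\phi_{j+1}=L^8\lambda4^j\phi_j,\qquad m_j=\beta_j\phi_j/(100\lambda).
\]
Then $m_0\ge C_0$. For $j<J$, the quantities in Lemma~\ref{lem:step} satisfy
\[
A^2\le\frac{C\beta_j^2\phi_{j+1}}{L^2\lambda^2},\quad
\|f\|^2\le\frac{C\lambda L}{\beta_j},\quad
\|1\|^2\le\frac{C\lambda}{\beta_j\phi_{j+1}}.
\]
So $A\|f\|\|1\|=O(L^{-1/2})$, while $A\phi_{j+1}^{1/2}$ and $A^2\|f\|^2$ are both $O(m_{j+1}/L)$. By induction, level $J$ has mass $m_J$. Since $U(|\theta|\le\phi)=\phi/\pi$, Lemma~\ref{lem:stop} applies and gives $\Bo\le\phi_J^2$. Again $J=L/(2\ln2)+O(\ln L)$, and the computation \eqref{eq:sum} holds for this sequence too.
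\end{IEEEproof}

\begin{theorem}[Three dimensions]\label{thm:three}
In $\R^3$ there are $\lambda_0,c_0>0$ such that, for each $0<\lambda<\lambda_0$, almost surely $\Bo=0$ and $\B\le e^{-c_0L/\lambda}$.
\end{theorem}

\begin{IEEEproof}
Take $m_j=C_0\lambda^{j/2}$ and $\phi_{j+1}=\lambda^{4(j+1)}\phi_j$. In Lemma~\ref{lem:step},
\begin{gather*}
A\le C^{j+1}m_j^{3/4}\phi_j^{-1/4},\\
\|f\|^2\le C^{j+1}\lambda\phi_j^{1/2},\qquad\|1\|^2\le C^{j+1}\lambda L.
\end{gather*}
After enlarging $C$, we obtain
\begin{align*}
A\|f\|\|1\|&\le C^{j+1}\lambda^{1+3j/8}L^{1/2},\\
A\phi_{j+1}^{1/4}+2A^2\|f\|^2&\le C^{j+1}\big(\lambda^{j+1}+\lambda^{1+3j/4}\big).
\end{align*}
For small $\lambda$ these are at most $1/4$ and $m_{j+1}$, respectively, for all $j$ at once. Since $U(|\theta|\le\phi)\le\phi^2/4$, Lemma~\ref{lem:stop} applies at every level. As $\phi_j\to0$, we get $\Bo=0$.

For $\B$, repeat the proof of Lemma~\ref{lem:up} with $\beta=L/2$. The hop vector now ranges over the unit disk normal to the relative velocity, which gives $H\le C+Ce^\beta(|\psi|+|\psi'|)$. Also $\|1\|^2\le C\lambda\ln(1/\varepsilon)/L$ and $\|\psi\|^2\le C\lambda/L$. With $\varepsilon=e^{-c_0L/\lambda}$ and $c_0$ small, we again have $\|H\|<1$.
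\end{IEEEproof}

The upper bounds on $\Bo$ allow hops at all contact times, while the lower bound uses only closest approaches. Both theorems therefore hold for $\Bo$ under either rule. For straight-line motion in the whole plane, the excess speed $O(\lambda^2)$ permitted by \cite{JMR} is in fact smaller than every power of $\lambda$.

\section{Conclusion and Future Work}\label{sec:concl}
A positive detection radius gives the planar encounter metric a multiplicative bias, and we have found its exact low-density asymptotics. Rejecting time reversals makes this bias superpolynomially small in the plane and removes it in three dimensions.

These results are asymptotic and concern the worst pairs at long range. They do not conflict with the estimates in \cite{DBL} for zero radius. In the simulations reported there, $\lambda$ is about $6\cdot10^{-6}$, so we expect sampling error to dominate. We have not treated turning agents, walls or landmarks, nor proved a lower bound on $\B$ in three dimensions. These extensions are left for future work.

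\begin{thebibliography}{10}
\bibitem{DBL} A.~Dirafzoon, A.~Bozkurt, and E.~Lobaton, ``Geometric learning and topological inference with biobotic networks: Convergence analysis,'' arXiv:1607.00051, 2016.
\bibitem{Walker} B.~Walker, ``Using persistent homology to recover spatial information from encounter traces,'' in \emph{Proc. ACM MobiHoc}, 2008.
\bibitem{DL} A.~Dirafzoon and E.~Lobaton, ``Topological mapping of unknown environments using an unlocalized robotic swarm,'' in \emph{Proc. IEEE/RSJ IROS}, 2013.
\bibitem{KS} H.~Kesten and V.~Sidoravicius, ``The spread of a rumor or infection in a moving population,'' \emph{Ann. Probab.}, vol.~33, 2005.
\bibitem{PSSS} Y.~Peres, A.~Sinclair, P.~Sousi, and A.~Stauffer, ``Mobile geometric graphs: Detection, coverage and percolation,'' \emph{Probab. Theory Related Fields}, vol.~156, 2013.
\bibitem{JMR} P.~Jacquet, B.~Mans, and G.~Rodolakis, ``Information propagation speed in mobile and delay tolerant networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010; arXiv:0903.1157.
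\bibitem{Biggins} J.~D. Biggins, ``Chernoff's theorem in the branching random walk,'' \emph{J. Appl. Probab.}, vol.~14, 1977.
\bibitem{Toninelli} F.~L. Toninelli, ``Coarse graining, fractional moments and the critical slope of random copolymers,'' \emph{Electron. J. Probab.}, vol.~14, 2009.
\bibitem{Lacoin} H.~Lacoin, ``New bounds for the free energy of directed polymers in dimension $1+1$ and $1+2$,'' \emph{Comm. Math. Phys.}, vol.~294, 2010.
\bibitem{LP} G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\end{thebibliography}
\end{document}
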